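# Step Length Adaptation with Large Populations on Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the limit of infinite search space dimensionality, cumulative step length adaptation and two-point adaptation are predicted to perform identically on ridge functions, to profit linearly from the population size, and to outperform mutative self-adaptation. This paper examines the opposite limit. Dimensionality, truncation ratio, and adaptation parameters are fixed, there is no noise, and the population size $\mu$ grows. On ridges with topology parameter $\alpha>2$, the progress per generation of cumulative step length adaptation is proved to be $O(\mu^{-(\alpha-2)/(2\alpha-2)})$, and thus to tend to zero. Under a mild condition on its damping, two-point adaptation obeys the same bound with a further factor $1/\log\mu$. For sufficiently strong damping both bounds are tight, and the step length of two-point adaptation is asymptotically log-uniform between two powers of $\mu$. Mutative self-adaptation with two-point mutations and a truncation ratio below one half retains positive progress and overtakes both. With strong damping, the parabolic ridge is the only one with $\alpha>1$ on which cumulative and two-point adaptation remain equivalent.

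**Keywords**

Evolution strategies, step length adaptation, ridge functions, population size.

## 1 Introduction

Large populations are attractive whenever offspring can be evaluated in parallel. Their returns may diminish, but one would not expect additional offspring to reduce the progress made per generation. This paper shows that on ridge functions, step length adaptation can have that effect.

The starting point is the comparison of adaptation mechanisms by Arnold and MacLeod (2006). For the $(\mu/\mu,\lambda)$-ES on a noise-free ridge with parameters $\alpha>1$ and $d$, and for dimensionality $N\to\infty$, they obtain the progress rate

$$\varphi\approx\frac{\mu c_{\mu/\mu,\lambda}^2}{N(\alpha d)^{1/(\alpha-1)}}\tag{1}$$

both for cumulative step length adaptation (CSA) and for two-point adaptation (TPA). Here $c_{\mu/\mu,\lambda}$ is the usual progress coefficient. Both mechanisms generate steps that are shorter than optimal, and mutative self-adaptation (MSA) ranks last. Since CSA and TPA use entirely different information, their agreement is remarkable. We ask whether that agreement, the ranking, and the benefit of a larger population persist if $\mu$ grows while $N$ stays fixed.

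Other analyses of ridge following (Oyman and Beyer, 2000; Beyer, 2001; Arnold, 2006; Meyer-Nieberg, 2007) also rely on approximations for large $N$. On the sphere model, Beyer and Arnold (2003) show that the criterion underlying CSA need not yield optimal performance. The work closest to ours is that of Omeradzic and Beyer (2024), who study large populations on the sphere using expected value dynamics and experiments. They find normalised mutation strengths of order $\sqrt\mu$, well above the optimal ones, and observe that self-adaptation can be faster than CSA. Hansen (2008) recommends a refined form of TPA over self-adaptation especially for large populations, and finds no clear winner between TPA and CSA. Rigorous results for related strategies cover linear functions (Chotard et al., 2012), scaling-invariant functions (Touré et al., 2023), and convergence to local minima (Gissler, 2026). They do not apply to ridges with $\alpha>1$, for which we know of no rigorous progress law for any of the three mechanisms.

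With $\nu=(\alpha-2)/(\alpha-1)$, the progress rates proved below for $\mu\to\infty$ and $\mu/\lambda\to\theta\in(0,1)$ are as follows.

| | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| CSA | $\Omega(\mu^{-\nu/2})$ | $\to g_0/d$ | $O(\mu^{-\nu/2})$ † |
| TPA, assuming Eq. (13) | $\Omega(\mu^{-\alpha\nu/4})$ † | $\to g_0/d$ | $O(\mu^{-\nu/2}/\log\mu)$ † |
| MSA, assuming $\theta<1/2$ | $\Omega(1)$ | $\Omega(1)$ | $\Omega(1)$ |

The constant $g_0$ is explicit. Bounds marked † are tight if the damping exceeds a threshold independent of $\mu$. The results hold for every fixed $N\ge2$, without noise, and with fixed adaptation parameters. They do not contradict Eq. (1), which concerns a different limit.

The proofs treat the stochastic algorithms themselves. That is essential for TPA, whose step length for $\alpha>2$ need not concentrate around any value. The tools are standard: drift conditions and Poisson's equation (Meyn and Tweedie, 2009), a discrete Tanaka formula, and an argument borrowed from the theory of stochastic persistence (Schreiber et al., 2011).

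Section 2 introduces the setting and describes single steps. Sections 3, 4, and 5 analyse CSA, MSA, and TPA, each in the form used by Arnold and MacLeod (2006). Section 6 compares the results and lists what remains open.

## 2 Preliminaries

This section defines the strategy and the performance measure, and then derives the distribution of a single step.

### 2.1 Basic Strategy and Ridge Functions

Let $n=N-1\ge1$ and write points of $\mathbb R^N$ as $x=(x_1,y)$ with $y\in\mathbb R^n$. The objective is to maximise

$$f(x)=x_1-d\|y\|^\alpha,\qquad d>0,\ \alpha>1.$$

In each time step the $(\mu/\mu,\lambda)$-ES evaluates $\lambda$ offspring $x+\sigma z^{(i)}$, where the $z^{(i)}$ are independent standard normal vectors. It moves to the centroid $x'=x+\sigma z^{(\mathrm{avg})}$ of the $\mu$ best and updates the mutation strength to $\sigma'=\sigma e^{\ell}$. Primes always refer to the next time step.

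Throughout, $\lambda\to\infty$ and $\mu/\lambda\to\theta\in(0,1)$. All other parameters and the initial state are fixed. The letter $C$ denotes positive constants that may depend on those fixed quantities, but not on $\lambda$, time, or the current state. Inequalities involving such constants are asserted for sufficiently large $\lambda$. Expectation and probability given the current state are written $\mathrm E_*$ and $\Pr_*$.

Choose any $T=T(\lambda)\ge\lambda^3$. Define time averages and the progress rate by

$$\langle X\rangle=\frac1T\sum_{t=\lambda}^{\lambda+T-1}\mathrm E[X_t],\qquad\varphi=\big\langle\mathrm E_*[x_1'-x_1]\big\rangle .$$

Thus $\langle\cdot\rangle$ is the expectation at a uniformly random time, and statements about distributions refer to that time. We write $\langle X;\mathcal A\rangle$ for $\langle X\mathbf 1_{\mathcal A}\rangle$. As $T$ is arbitrary, the results also cover long-run averages in which $T\to\infty$ first. The laws of the state and of its successor differ by at most $1/T$ in total variation, so they agree in any weak limit.

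### 2.2 Normalisations

Let $u=y/\sigma$, $\eta=\sigma^{1-\alpha}/d$, and $\omega=(u,\eta)$. For $z=(z_1,w)$,

$$f(x+\sigma z)=x_1+d\sigma^\alpha F(z),\qquad F(z)=\eta z_1-\|u+w\|^\alpha .$$

Selection therefore depends on the state only through $\omega$. The boundary value $\eta=0$ is admitted, so that $\omega\in\mathbb R^n\times[0,\infty)$. The point $\omega=0$ represents very long mutations made from the ridge axis. Near it, the appropriate variables are

$$U=\sqrt\mu\,u,\qquad v=\sqrt\mu\,\eta,\qquad Z=(Z_1,W)=\sqrt\mu\,z^{(\mathrm{avg})}.$$

With $q$ denoting the $\theta$-quantile of $\chi^2_n$, define

$$\rho_0=\frac{\Pr(\chi^2_{n+2}\le q)}{\theta}=\frac{\mathrm E[\chi_n^2\mid\chi_n^2\le q]}{n},\qquad g_0=\frac{n(1-\rho_0)}{\alpha q^{\alpha/2}},$$

and let $\Sigma=\mathrm{diag}(1,\rho_0,\dots,\rho_0)$.

### 2.3 Single Step Performance

For $p\in(0,1)$ and standard normal $z$, let $\tau$ satisfy $\Pr(F(z)\ge\tau)=p$, and let $m(\omega,p)=\mathrm E[z\mid F(z)\ge\tau]$. Let $\Phi$ be the standard normal distribution function and $c_p=\Phi'(\Phi^{-1}(p))/p$.

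**Lemma 1** *There are continuous functions $g(\omega,p)>0$ and $\rho(\omega,p)\in(0,1)$ such that $m=(g\eta,-(1-\rho)u)$. Moreover:*

*(i) $g(\omega,p)\le Cp^{-\alpha}$.*

*(ii) At $(\omega,p)=(0,\theta)$ we have $g=g_0$ and $\rho=\rho_0$. The conditional covariance of $z$ is continuous and equals $\Sigma$ there.*

*(iii) Let $\mathbf e=\nabla F(0)/\|\nabla F(0)\|$. As $\|\omega\|\to\infty$, $(F(z)-F(0))/\|\nabla F(0)\|-\mathbf e\cdot z\to0$ locally uniformly in $z$, and $m-c_p\mathbf e\to0$ locally uniformly in $p$.*

*Proof.* The threshold $\tau$ is continuous in $(\omega,p)$, and by dominated convergence so are all conditional moments. Let $\psi_u$ be the density of $X=\|u+w\|^\alpha$. Gaussian integration by parts gives $m_1=g\eta$, where

$$pg=\mathrm E[\psi_u(\eta z_1-\tau)]$$

is the density of $F(z)$ at $\tau$. For $\eta>0$ this equals $\mathrm E[\Phi'((X+\tau)/\eta)]/\eta$, which is positive and continuous. As $\eta\to0$ the Gaussian kernel is an approximate identity, and $-\tau$ tends to a positive quantile of $X$. There $\psi_u$ is positive and jointly continuous, so $g$ is continuous at $\eta=0$ as well.

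Let $S(r)=\Pr(\eta z_1-r^{\alpha/2}\ge\tau)$. The last $n$ components of $pm$ equal $\nabla_u\mathrm E[S(\|u+w\|^2)]$ with $S$ held fixed. The law of $\|u+w\|^2$ is that of $\chi^2_{n+2j}$, where $j$ is Poisson with mean $\|u\|^2/2$. Differentiating the Poisson weights shows that the gradient is $-p(1-\rho)u$, where

$$\rho=\mathrm E\big[S(\|u+w\|^2+\chi^2_2)\big]/p$$

with an independent $\chi^2_2$. This is continuous. It lies in $(0,1)$ because $S$ is nonincreasing and not constant.

At $(0,\theta)$ the conditioning event is $\|w\|^2\le q$. The $\chi^2_n$ density at $q$ equals $n\theta(1-\rho_0)/(2q)$, and (ii) follows.

As $F$ is concave, $\Pr(F\ge\tau)$ is a marginal of a log-concave function, and hence log-concave in $\tau$ (Prékopa, 1973). Its logarithmic derivative is $-g$. If $\Delta$ is the distance between the thresholds for $p$ and $p/2$, then $g\Delta\le\log2$. The Gaussian surface measure of spheres in $\mathbb R^n$ is bounded, so the density of $\|u+w\|$ is bounded uniformly in $u$. Therefore $X$ lies in any given interval of length $\Delta$ with probability at most $C\Delta^{1/\alpha}$. Conditioning on $z_1$ yields $p/2\le C\Delta^{1/\alpha}$, which proves (i).

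Finally, $\|\nabla F(0)\|^2=\eta^2+\alpha^2\|u\|^{2\alpha-2}\to\infty$ as $\|\omega\|\to\infty$. For bounded $z$, the difference $\nabla F(z)-\nabla F(0)$ is bounded if $u$ is, and it is $O(\|u\|^{\alpha-2})$ if $\|u\|\to\infty$. In both cases it is $o(\|\nabla F(0)\|)$. The conditioning event thus approaches a half-space with normal $\mathbf e$, which proves (iii). ∎

For $p$ in a neighbourhood of $\theta$, continuity and (iii) imply

$$\|m\|\ge\min(\|\omega\|,1)/C,\qquad\text{and}\qquad g\eta\ge\min(\eta,1)/C\ \text{ if }\|u\|\le1.\tag{2}$$

**Lemma 2** *There is a random variable $\hat p\sim\mathrm{Beta}(\mu+1,\lambda-\mu)$, independent of the state, such that with $g=g(\omega,\hat p)$ and $\rho=\rho(\omega,\hat p)$,*

$$Z_1=gv+\xi_1,\qquad U+W=\rho U+\xi_\perp.\tag{3}$$

*Given the state and $\hat p$, the vector $\xi=(\xi_1,\xi_\perp)$ is $\mu^{-1/2}$ times a sum of $\mu$ independent, identically distributed, centred vectors. For every $k\ge1$, $\mathrm E_*\|\xi\|^k$, $\mathrm E_*g^k$, and $\mathrm E_*\|z^{(\mathrm{avg})}\|^k$ are at most $C_k$. If $\omega\to0$ as $\lambda\to\infty$, then $\xi$ converges in law to $\mathcal N(0,\Sigma)$.*

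*Proof.* Let $\hat p$ be the Gaussian measure of the set where $F$ exceeds its $(\mu+1)$th best sampled value. It is a uniform order statistic with the stated law. It tends to $\theta$ in probability, and each of its negative moments is bounded for large $\lambda$. Given $\hat p$, the selected vectors in random order are independent standard normal vectors conditioned on that set. Their $k$th moments are at most $C_k/\hat p$. The claims follow from Lemma 1, the Marcinkiewicz–Zygmund inequality, and Lyapunov's central limit theorem. ∎

The state evolves according to $U'=e^{-\ell}(U+W)$ and $v'=e^{-(\alpha-1)\ell}v$. With $\bar g=\mathrm E_*g$, the progress rate is

$$\varphi=\frac{\langle\bar g\,\sigma^{2-\alpha}\rangle}{d}=d^{\nu-1}\mu^{-\nu/2}\langle\bar g\,v^\nu\rangle.\tag{4}$$

Here $\bar g\le C$, and $\bar g\to g(\omega,\theta)$ locally uniformly. For $\alpha>2$, long mutations therefore produce little progress, however large the population is.

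### 2.4 Static Step Length

Suppose that $\sigma$ is constant. Lemma 1 implies $\mathrm E_*[1-\rho]\|u\|^2\ge\min(\|u\|^2,1)/C$, and Eq. (3) gives

$$\mathrm E_*\|u'\|^2\le\|u\|^2-\min(\|u\|^2,1)/C+C/\mu .$$

Summing over time shows that $u\to0$ in probability. Consequently

$$\varphi\to g\big((0,\eta),\theta\big)\,\sigma^{2-\alpha}/d>0.\tag{5}$$

Any decay of the progress rate to zero is thus caused by adaptation.

## 3 Cumulative Step Length Adaptation

CSA is due to Ostermeier et al. (1994). It lengthens steps if they accumulate in a common direction and shortens them if they cancel.

### 3.1 Algorithm

Fix $c\in(0,1]$ and $D>0$. The search path $s$ is initially zero, and

$$s'=(1-c)s+\sqrt{c(2-c)}\,Z,\qquad\ell=\frac{\|s'\|^2-N}{2DN}.\tag{6}$$

Arnold and MacLeod (2006) use $c=1/\sqrt N$ and $D=\sqrt N$. In this section $\delta=1/(2D)$, so that $\ell\ge-\delta$.

### 3.2 Analysis

We first show that $v$ remains bounded for all parameter settings. We then determine its value under strong damping.

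*Moment bounds.* Let $\Psi(s)=\exp(\min(\|s\|^2,4N)/(4DN))\in[1,e^{2\delta}]$, and let $\mathcal S$ be the event $\|Z\|^2<8N/c$. Eq. (6) implies $c\|Z\|^2\le2(\|s\|^2+\|s'\|^2)$. Hence

$$\frac{e^{-\ell}\Psi(s')}{\Psi(s)}\le\exp\left(\delta-\frac{\|s'\|^2+\min(\|s\|^2,4N)}{4DN}\right)\le\begin{cases}e^{\delta}&\text{on }\mathcal S\\ e^{-\delta}&\text{otherwise.}\end{cases}\tag{7}$$

The quantity $Y=\|U\|+v^{1/(\alpha-1)}$ satisfies $Y'\le e^{-\ell}(Y+\|\xi\|)$. By Eq. (2) and Lemma 2, $\Pr_*(\mathcal S)\to0$ as $\min(Y,\lambda)\to\infty$. For every $k\ge1$, the function $V=(Y\Psi(s))^k$ therefore satisfies

$$\mathrm E_*V'\le e^{-k\delta/2}V+C_k .$$

Its initial value is at most polynomial in $\lambda$. Thus every moment of $U$ and $v$, and by Eq. (3) of $Z$, is bounded for $t\ge\lambda/2$. Earlier values of $Z$ have $L^k$ norm $O(\sqrt\mu)$ and are discounted geometrically in $s$. Every moment of $s$ is therefore bounded for $t\ge\lambda$.

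In particular, $\omega\to0$ and $\bar g\to g_0$ in probability. It follows that $\langle\bar gv^\nu\rangle$ is bounded above if $\nu\ge0$, is bounded away from zero if $\nu\le0$, and tends to $g_0$ if $\nu=0$.

*The limit $\lambda\to\infty$.* At all times $\mathrm E|\ell|\le C\mu$, so $\mathrm E\log\sigma_\lambda\le C\lambda^2$. The bound on $v$ gives $\mathrm E\log\sigma_{\lambda+T}\ge-C$. Hence $\langle\ell\rangle\ge-C\lambda^2/T$, which tends to zero.

Take any weak limit of the joint law of $(U,v,s)$, $\xi$, and the next state. All moments converge. In the limit, $(U,v,s)$ is stationary for Eqs. (3) and (6) with $g=g_0$, $\rho=\rho_0$, and an independent $\xi\sim\mathcal N(0,\Sigma)$. Moreover,

$$\mathrm E\big[\|s'\|^2-N\big]\ge0,\qquad\mathrm E\big[v^2\big(e^{-2(\alpha-1)\ell}-1\big)\big]=0,\tag{8}$$

where the second relation expresses the stationarity of $v^2$.

*The limit $D\to\infty$.* The moments of these limit laws remain bounded as $D\to\infty$. For $U$ this follows from stationarity and $\|U'\|\le e^\delta(\rho_0\|U\|+\|\xi\|)$.

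For $v$, choose $v_0$ independently of $D$ such that $\Pr_*(\mathcal S)\le1/20$ whenever $v\ge v_0$. Let $V=(v^{1/(\alpha-1)}\Psi(s))^k$ and $k\delta\le1$. By Eq. (7), $\mathrm E_*V'\le(1-k\delta/4)V$ if $v\ge v_0$, and $\mathrm E_*V'\le(1+2k\delta)V$ in any case. Stationarity yields

$$\mathrm E[V;v\ge v_0]\le8\,\mathrm E[V;v<v_0],$$

which is bounded independently of $D$. The bound for $s$ follows from Eq. (6).

We may thus take a further weak limit as $D\to\infty$. In it, $\ell=0$ and $v'=v$, and given $v$ the pair $(U,s)$ is stationary for a stable linear recursion. The axial component satisfies

$$\mathrm E[s_1^2\mid v]=1+\frac{2-c}{c}g_0^2v^2 .$$

Each component of $U$ is an autoregression whose coefficient and innovation variance both equal $\rho_0$. Its increments, the components of $W$, have variance $2\rho_0/(1+\rho_0)$ and covariance $-\rho_0^j(1-\rho_0)/(1+\rho_0)$ at lag $j\ge1$. For $i\ge2$, therefore,

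$$\mathrm E[s_i^2\mid v]=\frac{2\rho_0}{1+\rho_0}-2\,\frac{1-\rho_0}{1+\rho_0}\sum_{j\ge1}(1-c)^j\rho_0^j=\frac{2\rho_0c}{(1+\rho_0)(1-\rho_0+\rho_0c)}.$$

Adding the components gives

$$\mathrm E\big[\|s'\|^2-N\mid v\big]=\frac{2-c}{c}\,(g_0^2v^2-A^2),\tag{9}$$

where $A>0$ is defined by

$$A^2=\frac{nc}{2-c}\cdot\frac{(1-\rho_0)(1+\rho_0-\rho_0c)}{(1+\rho_0)(1-\rho_0+\rho_0c)}.\tag{10}$$

Multiply the second relation in Eq. (8) by $D$ and expand the exponential. Since $\ell$ is bounded below, the remainder is at most $CD\,\mathrm E[v^2\ell^2]=O(1/D)$. With $X=g_0^2v^2$, Eqs. (8) and (9) give in the limit

$$\mathrm EX\ge A^2,\qquad\mathrm E[X(X-A^2)]=0 .$$

Then $\mathrm E[(X-A^2)^2]=A^2(A^2-\mathrm EX)\le0$, so $v=A/g_0$ almost surely. The limit points were arbitrary. Together with Eq. (4), this proves the following result.

**Theorem 1** *For CSA with any $c\in(0,1]$ and $D>0$,*

$$\varphi=O(\mu^{-\nu/2})\ \text{ if }\alpha>2,\qquad\varphi\to g_0/d\ \text{ if }\alpha=2,\qquad\varphi=\Omega(\mu^{-\nu/2})\ \text{ if }1<\alpha<2 .$$

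*For every $\alpha>1$, $\lim_{D\to\infty}\limsup_{\lambda\to\infty}\langle(v-A/g_0)^2\rangle=0$. For $\alpha\ge2$,*

$$\lim_{D\to\infty}\limsup_{\lambda\to\infty}\left|\mu^{\nu/2}\varphi-(g_0/d)^{1/(\alpha-1)}A^\nu\right|=0,\tag{11}$$

*and in particular $\varphi=\Theta(\mu^{-\nu/2})$ for every sufficiently large $D$.*

Eq. (9) explains the slowdown. The search path magnifies the mean step by $\sqrt\mu$, and CSA is in balance only once the mean of $z_1^{(\mathrm{avg})}$ has dropped to $A/\sqrt\mu$. It gets there by lengthening mutations until the ranking of the offspring is determined almost entirely by their distance from the axis.

## 4 Mutative Self-Adaptation

In MSA, offspring are generated with different mutation strengths, and those of the successful offspring are inherited. We consider deterministic two-point mutations with geometric recombination.

### 4.1 Algorithm

Fix $\beta>1$ and $\kappa>0$, and let $\lambda$ be even. Half of the offspring use mutation strength $\sigma\beta$, and the others use $\sigma/\beta$. If $\mu_+$ and $\mu_-$ of the respective kinds are selected, then

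$$\ell=\frac{\log\beta}{\kappa}\cdot\frac{\mu_+-\mu_-}{\mu}.$$

The new search point is again the centroid of the selected offspring, and $z^{(\mathrm{avg})}=(x'-x)/\sigma$. We assume $\theta<1/2$, the condition identified by Hansen (2006) for growth of the step length on linear functions.

### 4.2 Analysis

Let $K$ be the superlevel set of $F$ that has probability $\theta$ under the equal mixture of $\mathcal N(0,\beta^2I)$ and $\mathcal N(0,\beta^{-2}I)$. Let $p_+$ and $p_-$ be its probabilities under the two components, and put

$$L(\omega)=\frac{\log\beta}{\kappa}\cdot\frac{p_+-p_-}{2\theta}.$$

Rescaling and applying Lemma 1 to each component shows that the mixture conditioned on $K$ has mean $\tilde m=(\tilde g\eta,-(1-\tilde\rho)u)$. The functions $L$, $\tilde g>0$, and $\tilde\rho\in(0,1)$ are continuous in $\omega$.

The selected offspring and the offspring in $K$ form nested sets whose sizes differ by $o(\lambda)$ in mean square, uniformly in $\omega$. By the Cauchy–Schwarz inequality, the sums of the mutations over the two sets differ by $o(\lambda)$ in mean. The law of large numbers thus gives $\ell-L\to0$ and $z^{(\mathrm{avg})}-\tilde m\to0$ in mean, uniformly in $\omega$.

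At $\omega=0$ the set $K$ is a cylinder around the axis, so $p_+<p_-$ and $L(0)<0$. As $\|\omega\|\to\infty$, Lemma 1(iii) shows that $K$ approaches a half-space $\mathbf e\cdot z\ge a$, where $a>0$ because $\theta<1/2$. Hence $L$ has a positive limit at infinity.

It follows that $Y=\|u\|+\eta^{1/(\alpha-1)}$ satisfies $\mathrm E_*Y'\le rY+C$ for some $r<1$, so $\mathrm EY\le C$ at all times. The laws of $\omega$ are therefore tight, and $\liminf\langle\ell\rangle\ge0$ as in Section 3.2. Every weak limit $\pi$ satisfies $\int L\,d\pi\ge0$ and is invariant under

$$(u,\eta)\mapsto\big(e^{-L}\tilde\rho\,u,\ e^{-(\alpha-1)L}\eta\big).$$

We claim that $\pi$ has no mass on $\eta=0$. If real random variables $X$ and $X'$ have the same law and $X'-X$ is bounded above, then $\mathrm E[X'-X]\ge0$. This follows by clipping both to $[-M,M]$ and applying Fatou's lemma as $M\to\infty$. Now consider three invariant sets.

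1. On $\{\eta>0\}$, the choice $X=\log\eta$ shows that the integral of $L$ is at most zero.
2. On $\{\eta=0,u\ne0\}$, the choice $X=\log\|u\|$ shows that the integral of $L$ is at most that of $\log\tilde\rho$. It is negative if the set has positive mass.
3. At $\omega=0$, $L$ is negative.

As the total integral is nonnegative, the last two sets have no mass.

Finally, $\mathrm E_*[x_1'-x_1]\ge0$ in every state, because the indicator of an offspring being selected is nondecreasing in its axial mutation. On $\{\eta>0\}$ this conditional progress converges locally uniformly to $\sigma\tilde g\eta>0$. This proves the following result.

**Theorem 2** *For MSA with $\theta<1/2$ and any $\alpha>1$, $\beta>1$, and $\kappa>0$, the laws of $\log\sigma$ are tight as $\lambda\to\infty$, and $\liminf\varphi>0$.*

The step length of MSA thus does not grow with the population size. That is a weakness in the regime of Eq. (1), but here it protects the strategy.

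## 5 Two-Point Adaptation

TPA derives from the step length control of evolutionary gradient search (Salomon, 1998). It tests a longer and a shorter version of the step just computed.

### 5.1 Algorithm

Fix $\beta>1$ and $\kappa>0$. In this section $\delta=(\log\beta)/\kappa$ and $b=(\beta+1/\beta)/2$. The update is $\ell=\delta$ if $F(\beta z^{(\mathrm{avg})})>F(z^{(\mathrm{avg})}/\beta)$, and $\ell=-\delta$ otherwise. With $h=\mu^{(\alpha-1)/2}\eta$, the step length increases exactly if

$$hZ_1>H,\qquad\text{where}\quad H=\frac{\|U+\beta W\|^\alpha-\|U+W/\beta\|^\alpha}{\beta-1/\beta}.\tag{12}$$

The sign of $H$ is that of $U\cdot W+b\|W\|^2$. Throughout this section we assume

$$e^\delta\max(\rho_0,\,1-1/b)<1.\tag{13}$$

The settings $\beta=1.3$ and $\kappa=N/4$ of Arnold and MacLeod (2006) satisfy Eq. (13) for all $N\ge2$ and $\theta\le1/2$. To see this, note that $\delta<1.05/N$, that $1-1/b<0.04$, and that $\rho_0$ increases with $\theta$. For $\theta=1/2$, $n(1-\rho_0)=\min_a\mathrm E|\chi_n^2-a|$ is nondecreasing in $n$ and equals $2\log2$ for $n=2$. For $n=1$, $\rho_0\le q<0.46$.

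### 5.2 Analysis

The analysis has three parts. We bound the distance from the axis, confine the step length to an interval, and determine its distribution within that interval.

**Lemma 3** *There is $r<1$ such that $(\mathrm E_*\|U'\|^k)^{1/k}\le r\|U\|+C_k$ for every $k\ge1$ and large $\lambda$. In particular, every moment of $U$ is bounded for $t\ge\lambda$.*

*Proof.* Choose $r_0<r<1$ with $r_0$ exceeding both $e^{-\delta}$ and the left hand side of Eq. (13). By Eq. (3) and Minkowski's inequality, it suffices to show that $\Pr_*(e^{-\ell}\rho>r_0)\to0$ along every sequence of states. That event requires $\ell=-\delta$. Passing to a subsequence, either $\|\omega\|\to\infty$ or $\omega$ converges.

If $\|\omega\|\to\infty$, Lemma 1(iii) shows that $\Pr_*(\ell=\delta)\to1$. If $\omega$ tends to a point where $\rho(\omega,\theta)\le\max(\rho_0,1-1/b)$, the claim follows from the choice of $r_0$. At any other limit point, $\omega\ne0$ and $a=1-\rho(\omega,\theta)$ lies in $(0,1/b)$. There

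$$F(\beta m)-F(m/\beta)=(\beta-1/\beta)g\eta^2+\big(|1-a/\beta|^\alpha-|1-a\beta|^\alpha\big)\|u\|^\alpha>0,$$

so again $\Pr_*(\ell=\delta)\to1$. ∎

The next lemma converts a drift at bounded $U$ into a moment bound.

**Lemma 4** *Let $X=(\sigma/\sigma_*)^k$, where $k\ne0$ and $\sigma_*$ is a power of $\mu$. Suppose that $1\le G_0(U)\le C(1+\|U\|^2)$, that $r_1<1$, and that*

$$\limsup\frac{\mathrm E_*[e^{k\ell}G_0(U')]}{G_0(U)}\le r_1$$

*along every sequence of states with $\lambda\to\infty$, $X\to\infty$, and $U$ bounded. Then $\mathrm EX\le C$ for $t\ge\lambda$, and $\langle X\rangle\le C\langle\min(X,1)\rangle+C/T$.*

*Proof.* We may assume $r_1\ge1/2$. By Lemma 3 there is $j\ge3$ with

$$e^{|k|\delta}\,\mathrm E_*\|U'\|^j\le\|U\|^j/2+C_1 .$$

Put $\epsilon=(1-r_1)/3$ and $G=G_0+\epsilon\|U\|^j/C_1$. Then $\mathrm E_*[e^{k\ell}G(U')]\le(1-\epsilon)G(U)$ whenever $\|U\|$ exceeds some $M$, because the $j$th power dominates. By hypothesis the same inequality holds if $\|U\|\le M$ and both $X$ and $\lambda$ are large. In the remaining states $X$ and $U$ are bounded. Hence in all states

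$$\mathrm E_*[X'G(U')]\le(1-\epsilon)XG(U)+C\min(X,1).$$

The initial value of $XG(U)$ is at most polynomial in $\lambda$. Iterating proves the first claim, and averaging over time proves the second. ∎

Define

$$\sigma_-=\mu^{\min(\alpha,2)/(4(\alpha-1))},\qquad\sigma_+=\max(\sigma_-,\sqrt\mu).$$

These coincide if and only if $\alpha\le2$.

*Short steps.* Suppose that $\sigma/\sigma_-\to0$ while $U$ is bounded. Then $v\to\infty$ and $hv=\mu^{\alpha/2}\eta^2\to\infty$. By Eqs. (2) and (3), $hZ_1\ge\min(hv,\mu^{\alpha/2})/C$ with probability tending to one, whereas $H$ is tight. Thus $\Pr_*(\ell=\delta)\to1$, and Lemma 4 applies with $G_0=1$ and any negative exponent:

$$\mathrm E[(\sigma_-/\sigma)^k]\le C_k\qquad\text{for }k>0,\ t\ge\lambda.\tag{14}$$

*Long steps.* Suppose that $\sigma/\sigma_+\to\infty$ while $U$ converges. Then $\omega$, $h$, and $hv$ tend to zero, so $hZ_1\to0$ in probability. In the limit, $U+W=\rho_0U+\xi_\perp$ with Gaussian $\xi_\perp$, the variable $H$ has no atom at zero, and $\ell=\delta$ exactly if $U\cdot W+b\|W\|^2<0$.

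Let $\gamma(U)$ be the limiting mean of $\ell/\delta$. It is continuous and independent of $\delta$. Let $P$ be the kernel of the reversible autoregression $U\mapsto U+W$. An increase of $\sigma$ implies $\|U+W\|<\|U\|$, and the converse fails with positive probability. By reversibility the latter event has stationary probability $1/2$. The stationary mean of $\gamma$ is therefore $-2\epsilon$ for some $\epsilon>0$.

The total variation distance of $P^j(U,\cdot)$ from the stationary law is at most $C\rho_0^j(1+\|U\|)$. Hence

$$\Gamma(U)=\sum_{j\ge0}\big(P^j\gamma(U)+2\epsilon\big)+\frac{\epsilon\|U\|^2}{n\rho_0}+C$$

is the sum of a continuous function of at most linear growth and a quadratic. It is nonnegative for a suitable $C$, and

$$\gamma+P\Gamma-\Gamma=-\epsilon-\frac{\epsilon(1-\rho_0^2)}{n\rho_0}\|U\|^2 .$$

The form of $\Gamma$ implies that $|\Gamma(e^{\pm\delta}U)-\Gamma(U)|/(1+\|U\|^2)\to0$ uniformly as $\delta\to0$. For $G_0=1+\delta\Gamma$, the limiting transition thus satisfies

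$$\mathrm E_*[e^\ell G_0(U')]=G_0(U)+\delta(\gamma+P\Gamma-\Gamma)(U)+o(\delta)(1+\|U\|^2).$$

For small $\delta$ this is at most $r_1G_0(U)$ with some $r_1<1$. By the moment bounds of Lemma 2, the expectations for finite $\lambda$ converge to the limiting one. Lemma 4 yields a threshold $\kappa_0=\kappa_0(N,\theta,\beta)$ such that

$$\mathrm E[\sigma/\sigma_+]\le C\qquad\text{for }\kappa\ge\kappa_0,\ t\ge\lambda.\tag{15}$$

*The case $\alpha\le2$.* Lemma 3 and Eq. (14) imply that $\bar g\to g_0$ in probability. Eq. (4) then gives

$$\varphi=\Omega(\sigma_-^{2-\alpha})=\Omega(\mu^{-\alpha\nu/4}),$$

and $\varphi\to g_0/d$ for $\alpha=2$. If $\kappa\ge\kappa_0$, Eq. (15) and Jensen's inequality provide the matching upper bound.

*The case $\alpha>2$: drift.* Let $\Lambda=\log\sigma$ and $\Lambda_\pm=\log\sigma_\pm$. The interval $[\Lambda_-,\Lambda_+]$ has length $B=(\nu/2)\log\mu$. Denote its midpoint by $\bar\Lambda$. Then

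$$v=e^{-(\alpha-1)(\Lambda-\Lambda_-)}/d,\qquad h=e^{(\alpha-1)(\Lambda_+-\Lambda)}/d,$$

and all moments of $U$ and $v$ are bounded. Well inside the interval $v$ is small and $h$ is large, so Eq. (12) amounts to a nearly fair coin toss. More precisely,

$$\min(v,1)/C-\mathcal E\le\mathrm E_*\ell\le C\min(v,1)+\mathcal E,\tag{16}$$

where

$$\mathcal E=C(1+v+\|U\|^\alpha)(h^{-1/2}+\mu^{-1/2}).$$

To prove Eq. (16), fix a small neighbourhood of $\omega=0$. Outside of it, $\mathcal E$ exceeds any prescribed constant if $C$ is large, and there is nothing to show. Inside, $\hat p$ is near $\theta$ except with probability $O(1/\mu)$. Then $g$ is near $g_0$, the conditional standard deviation $\varsigma$ of $\xi_1$ is near one, and the summands of $\xi_1$ have bounded third moments. The Berry–Esseen theorem gives

$$\Pr\nolimits_*(Z_1>\pm h^{-1/2}\mid\hat p)=\Phi(gv/\varsigma)+O(h^{-1/2}+\mu^{-1/2}).$$

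By Markov's inequality, $\Pr_*(|H|>h^{1/2})\le C(1+\|U\|^\alpha)h^{-1/2}$. Eq. (16) now follows from Eq. (12).

*Occupation of the interval.* The variable $\Lambda$ moves between neighbouring sites of the lattice $\log\sigma_0+\delta\mathbb Z$. Let $\pi(a)$ be the probability that $\Lambda=a$. For every site $a$,

$$(a-\Lambda')_+-(a-\Lambda)_+=-\ell\,\mathbf 1_{\Lambda<a}+\tfrac12(\delta-\ell)\mathbf 1_{\Lambda=a}.$$

For $a\in[\Lambda_-,\Lambda_+]$, Eq. (14) gives $\mathrm E(a-\Lambda)_+\le B+C$. Averaging over time therefore yields

$$\delta\pi(a)=\langle\ell;\Lambda<a\rangle+\langle\ell;\Lambda\le a\rangle+O(B/T).\tag{17}$$

Put

$$J=(2/\delta)\langle\ell;\Lambda\le\bar\Lambda\rangle,\qquad Q=\langle\min(v,1)\rangle .$$

Both $\langle\mathcal E;\Lambda\le\bar\Lambda\rangle$ and the values of $v$ for $\Lambda\ge\bar\Lambda$ are bounded by negative powers of $\mu$, and are thus $o(1/B)$. Eqs. (16) and (17) imply

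$$Q/C-o(1/B)\le J\le CQ+o(1/B)\tag{18}$$

and, uniformly over the sites of the interval,

$$|\pi(a)-J|\le Ce^{-(a-\Lambda_-)}+Ce^{-(\Lambda_+-a)/2}+o(1/B).$$

Call a site of the interval *interior* if it is at distance at least $\sqrt B$ from both ends. There are $(1+o(1))B/\delta$ interior sites, and each has probability $J+o(1/B)$. As these probabilities sum to at most one, $J\le C/B$ and hence $Q\le C/B$.

*The upper bound on progress.* We have $v'^{\,\nu}=e^{-(\alpha-2)\ell}v^\nu$ and

$$\mathrm E_*e^{-(\alpha-2)\ell}=\cosh((\alpha-2)\delta)-\sinh((\alpha-2)\delta)\,\mathrm E_*\ell/\delta .$$

Since $\langle v'^{\,\nu}-v^\nu\rangle=O(1/T)$, the average $\langle v^\nu\rangle$ equals a positive constant times $\langle v^\nu\mathrm E_*\ell\rangle$, up to $O(1/T)$. States with $\Lambda>\bar\Lambda$ contribute $o(1/B)$ to the latter average. For the others, use Eq. (16) and $v^\nu\min(v,1)\le v$. With Lemma 4 applied to $X=(\sigma/\sigma_-)^{1-\alpha}$, which is a constant multiple of $v$, this gives

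$$\langle v^\nu\rangle\le C\langle v\rangle+o(1/B)\le CQ+o(1/B)\le C/B .$$

By Eq. (4), $\varphi=O(\mu^{-\nu/2}/\log\mu)$. Eq. (15) has not been used for this bound.

*The ends of the interval.* Now let $\kappa\ge\kappa_0$. We show that the interior sites carry asymptotically all of the mass.

The event $\Lambda\le\Lambda_-$ has probability at most $CQ$. By Eqs. (16) and (17), $\pi(a)\le CQ+o(1/B)$ for sites in $[\Lambda_-,\bar\Lambda]$. The mass below $\Lambda_-+\sqrt B$ therefore tends to zero.

For a site $a\in(\bar\Lambda,\Lambda_+]$, let $\pi^*(a)$ be the maximum of $\pi$ over $(\bar\Lambda,a]$. In Eq. (17), bound the contribution of $\mathcal E$ at each site above $\bar\Lambda$ by Hölder's inequality, and sum the resulting geometric series. For every $k>1$,

$$\pi^*(a)\le C/B+C_ke^{-(\Lambda_+-a)/2}\,\pi^*(a)^{1-1/k}.$$

Consequently,

$$\pi(a)\le C/B+C_ke^{-k(\Lambda_+-a)/2}.\tag{19}$$

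Fix $M\ge1$. If $\|U\|\le M$ and $\Lambda-\Lambda_+$ is bounded, then $v\to0$ and $\omega\to0$. By Lemma 2, the event

$$Z_1<0,\qquad(U+W)\cdot U\le0,\qquad\|U+W\|<e^{-\delta}M$$

has probability at least some $p_M>0$ for large $\lambda$. The number $p_M$ does not depend on the bound on $\Lambda-\Lambda_+$. On this event $U\cdot W+b\|W\|^2\ge(U+W)\cdot W\ge0$, so $\ell=-\delta$ and $\|U'\|\le M$.

Repeat this descent $i$ times. For fixed $L>0$ and $i\ge L/\delta$, and for any site with $|a-\Lambda_+|\le L$, Eq. (19) gives

$$p_M^i\Pr(\Lambda=a,\|U\|\le M)\le\pi(a-i\delta)+i/T\le o(1)+C_ke^{-k(i\delta-L)/2}.$$

Choose $k$ with $e^{-k\delta/2}<p_M$. Let $\lambda\to\infty$, then $i\to\infty$, and then $M\to\infty$. It follows that $\Pr(|\Lambda-\Lambda_+|\le L)\to0$ for every $L$. By Eqs. (15) and (19), the remaining mass above $\Lambda_+-\sqrt B$ is at most $o(1)+Ce^{-L}$. Since $L$ is arbitrary, the mass above $\Lambda_+-\sqrt B$ tends to zero.

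Thus $J\sim\delta/B$, and $(\Lambda-\Lambda_-)/B$ is asymptotically uniform on $[0,1]$. Eq. (18) gives $Q\ge1/(CB)$. Moreover, $v^\nu\ge\min(v,1)$, and $\bar g\ge g_0/2$ except with probability $O(1/\mu)$. Eq. (4) therefore yields the matching lower bound on progress. Altogether, the following has been proved.

**Theorem 3** *For TPA with parameters satisfying Eq. (13),*

$$\varphi=O\!\left(\frac{\mu^{-\nu/2}}{\log\mu}\right)\text{ if }\alpha>2,\qquad\varphi\to g_0/d\ \text{ if }\alpha=2,\qquad\varphi=\Omega(\mu^{-\alpha\nu/4})\ \text{ if }1<\alpha<2 .$$

*If in addition $\kappa\ge\kappa_0(N,\theta,\beta)$, then both bounds are tight up to constant factors. In that case $\log\sigma-\frac{\alpha}{4(\alpha-1)}\log\mu$ is bounded in probability for $1<\alpha\le2$, whereas for $\alpha>2$*

$$\frac{\log\sigma}{\log\mu}\ \text{ converges in law to the uniform distribution on }\left[\frac1{2(\alpha-1)},\ \frac12\right].$$

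The lower end of this interval is the scale at which strongly damped CSA operates. TPA spends only a fraction of order $1/\log\mu$ of its time there, which accounts for the additional loss.

## 6 Summary and Conclusions

Three adaptation mechanisms have been analysed on noise-free ridges with $\alpha>1$, for fixed dimensionality and growing population size. The findings are as follows.

**Cumulative step length adaptation** loses all progress in the limit if $\alpha>2$, for every fixed setting of its parameters. By Eq. (5), any constant step length is eventually better. Its steps are too long, whereas in the limit of high dimensionality they are too short.

**Mutative self-adaptation** with $\theta<1/2$ keeps its step length bounded in probability and its progress rate away from zero. For $\alpha>2$ it eventually outperforms CSA as well as TPA with parameters satisfying Eq. (13). This reversal of the ranking includes the parameter settings of Arnold and MacLeod (2006), in every dimension $N\ge2$.

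**Two-point adaptation** agrees with CSA only on the parabolic ridge when both are sufficiently damped. Theorems 1 and 3 then give

$$\frac{\varphi_{\mathrm{TPA}}}{\varphi_{\mathrm{CSA}}}=\begin{cases}O\big(\mu^{-(2-\alpha)^2/(4(\alpha-1))}\big)&\text{if }1<\alpha<2\\ 1+o(1)&\text{if }\alpha=2\\ \Theta(1/\log\mu)&\text{if }\alpha>2 .\end{cases}$$

The theorems do not say at which population size the slowdown begins, and no experiments are reported here. For $c=1/\sqrt N$ and large $N$, the rates in Eqs. (1) and (11) intersect at $\mu$ of order $\sqrt N$. This suggests that moderate populations are already affected, but it is an extrapolation from two different limits. A proof would require estimates that are uniform in $N$.

Several other questions remain. The damping thresholds needed for tightness have not been computed, and for $\alpha<2$ only a lower bound on the mean progress of CSA has been proved. The sharp ridge, noise, and hierarchically organised strategies have not been treated. Neither have covariance matrix adaptation and adaptation parameters that vary with $\mu$, as the defaults of the CMA-ES do.
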